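# Lower Bounds on Linear and Semidefinite Programming Bounds for Permutation Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P(n,d)$ be the largest number of permutations of $n$ points with mutual Hamming distances at least $d$. It is at most the Deza–Vanstone bound $DV(n,d)$ and the sphere packing bound $SP(n,d)$, the second of which was refined by Yang, Dong and Chen. We ask how far these bounds can be lowered by the level-$r$ bound $L_r(n,d)$ of the block-diagonal semidefinite hierarchy, which is at least as strong as Delsarte's linear program and as $r$ Lovász–Schrijver rounds. Let $d\to\infty$ and $r\le e^{o(d)}$. If $d/\sqrt n\to\infty$, we prove that $L_r=e^{-o(d)}DV$. If $d/\sqrt n\to0$, and either $d$ is odd or $d/\ln n\to\infty$, we prove that $L_r=e^{-o(d)}SP$. For $d$ of order $\sqrt n$ the gain over the two bounds is at most $e^{O(d)}$. For fixed $r$ and fixed odd $d\ge5$ it is at most a constant.

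## I. Introduction

Let $S_n$ be the group of permutations of $n$ points. The distance $d(x,y)$ between $x,y\in S_n$ is the number of points $i$ with $x(i)\ne y(i)$. A subset of $S_n$ whose members have mutual distances at least $d$ is an $(n,d)$ permutation array (PA), and $P(n,d)$ is the largest size of such a subset.

PAs are used for communication over power lines [4], and the known upper and lower bounds on $P(n,d)$ are far apart. Yang, Dong and Chen [1] sharpened the sphere packing bound by averaging inequalities that hold inside a small ball. They compared the result with the classical bounds for $d=\beta n^\alpha$, where their gain is a factor at most polynomial in $n$. One may hope to gain much more from other local inequalities, or from linear and semidefinite programming. We treat these methods together through one hierarchy of relaxations. For $d=\beta n^\alpha$ with $0<\alpha\le1$, we show that its subexponential levels can gain a factor exponential in $d$ only when $\alpha=1/2$.

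### A. Concepts and Notations

The identity of $S_n$ is written $\mathbf 1$. The support of $x$ is the set of points it moves, and $wt(x)$ is the size of the support. Thus $d(x,y)=wt(x^{-1}y)$. We write $c(x)$ for the number of cycles of $x$, and by a cycle we always mean one of length at least two. With $D_i$ the number of derangements of $i$ points, a ball of radius $k$ has volume $V(n,k)=\sum_{i\le k}\binom niD_i$. For $\Omega\subseteq S_n$, the largest size of an $(n,d)$ PA inside $\Omega$ is $P_\Omega(n,d)$.

Let $r\ge0$ be an integer, and let $Y$ be a real function on the subsets of $S_n$ of size at most $r+2$. For $|S|\le r$, let $M_S$ be the matrix with entries $Y(S\cup X\cup X')$, where $X$ and $X'$ run over the subsets of $S_n$ of size at most one. We call $Y$ *feasible at level $r$* if the following hold, where $U,W$ range over disjoint subsets of $S_n$.

- **(F1)** $Y(\emptyset)=1$, and $Y(S)=0$ whenever $S$ is not an $(n,d)$ PA.
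- **(F2)** $\sum_{T\subseteq W}(-1)^{|T|}Y(U\cup T)\ge0$ whenever $|U|+|W|\le r+2$.
- **(F3)** $\sum_{T\subseteq W}(-1)^{|T|}M_{U\cup T}$ is positive semidefinite whenever $|U|+|W|\le r$.

Define
$$L_r(n,d)=\max\Big\{\sum_{x\in S_n}Y(\{x\}) : Y\text{ is feasible at level }r\Big\}.$$
For a PA $C$, the function equal to $1$ on the subsets of $C$ and to $0$ elsewhere is feasible. Hence $P(n,d)\le L_r(n,d)$.

Conditions (F1) and (F3) form step $r+1$ of the block-diagonal hierarchy of Gvozdenović, Laurent and Vallentin [9]. This step is at least as strong as $r$ rounds of the semidefinite Lovász–Schrijver operator [10] applied to the theta body. Condition (F2) adds the Sherali–Adams inequalities.

### B. Previous Results

The two classical upper bounds are the Deza–Vanstone bound and the sphere packing bound.

**Theorem 1** ([2], [3], [4]). *$P(n,d)$ is at most each of*
$$DV(n,d)=\frac{n!}{(d-1)!},\qquad SP(n,d)=\frac{n!}{V(n,\lfloor (d-1)/2\rfloor)}.$$

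Both are cases of an averaging inequality.

**Theorem 2** ([1]). *For every nonempty $\Omega\subseteq S_n$, we have $P(n,d)\le n!\,P_\Omega(n,d)/|\Omega|$.*

The bounds $ME(n,k)$ on $P(n,2k)$ and $MO(n,k)$ on $P(n,2k+1)$ in [1] come from a weighted form of the same argument. For instance,
$$ME(n,k)=\frac{n!}{V(n,k-1)+\binom nkD_k/\lfloor n/k\rfloor}.$$
The hierarchy contains every bound of this kind.

**Proposition 1.** *Let $P_\Omega(n,d)\le r+1$. Let $f\ge0$ be a nonzero function on $\Omega$ such that $\sum_{x\in C}f(x)\le1$ for every $(n,d)$ PA $C\subseteq\Omega$. Then*
$$L_r(n,d)\le \frac{n!}{\sum_{x\in\Omega}f(x)}.$$

*Proof:* By [9, Section 3], step $s$ of the block-diagonal hierarchy describes exactly the stable set polytope of any graph whose independence number is at most $s$. Apply this to the restriction of a feasible $Y$ to the subsets of a translate $u\Omega$. We get $\sum_{x\in\Omega}f(x)Y(\{ux\})\le1$. Now sum over $u\in S_n$. QED.

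Taking for $\Omega$ a copy of $S_{d-1}$, or a ball of radius $\lfloor(d-1)/2\rfloor$, gives
$$L_r(n,d)\le\min\{DV(n,d),SP(n,d)\}\qquad(r\ge0).\tag{1}$$
For $ME$ and $MO$ the set $\Omega$ is the ball of radius $\lceil d/2\rceil$ about $\mathbf 1$. The supports of two codewords in this ball share at most one point, so $P_\Omega(n,d)\le n^2$. Hence $L_r$ is at least as strong as $ME$ and $MO$ when $r\ge n^2$.

Delsarte's linear program was applied to PAs by Tarnanen [5], and analysed for $d=4$ by Dukes and Sawchuck [6]. Bogaerts and Dukes [7] introduced a three-point semidefinite bound, and recent eigenvalue bounds appear in [8]. The bound of [5] is at least $L_0$, and the bound of [7] is at least $L_1$. To see this, average an optimal $Y$ over the isometries of $S_n$ and divide by $Y(\{\mathbf 1\})$. The result is a feasible solution of the corresponding program, and by (F3) its value is at least $\sum_xY(\{x\})$.

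In the other direction, the Gilbert–Varshamov bound is $P(n,d)\ge n!/V(n,d-1)$. It was improved in [11] by a factor of order $n$ for fixed $d/n<1/2$. Also $P(n,d)\ge n!/q^{d-2}$ for $2<d<n$ and every prime power $q\ge n$ [12], [13], [14]. For growing $d$ we know of no earlier lower bound on even the linear program, other than the sizes of actual PAs. For binary codes, lower bounds on Delsarte's program were proved by Samorodnitsky [15] and by Navon and Samorodnitsky [16], and its rate is the subject of recent work of Salmon [17].

### C. Organization and New Results

Throughout, $3\le d\le n$ and $t=d-1$. In Section II we construct a feasible solution at every level from any weight function on $S_n$ that satisfies a convolution inequality. We then give two such functions. They yield, for every $r\ge0$,
$$L_r(n,d)\ge\frac{DV(n,d)}{24(r+1)d^3}\,e^{-8(nt)^{1/3}}\qquad\text{if }t\ge\sqrt n,$$
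$$L_r(n,d)\ge\frac{n!}{24(r+1)d^2\,n^{t/2}}\,e^{-17t/\gamma}\qquad\text{if }t\le\sqrt n,$$
where $\gamma=\min\{t,\sqrt n/t\}^{1/4}$. In Section III we compare these inequalities with (1) and derive the statements in the abstract.

The construction borrows from statistical physics. Torquato and Stillinger [18] used trial pair correlation functions to study the linear program for sphere packing. Our quadratic equation for such a function is suggested by Baxter's factorization for hard spheres [19]. We extend the function from pairs to larger sets by Kirkwood's superposition formula [20]. A version of that formula with zero-one factors underlies the analysis of the Lovász–Schrijver hierarchy on random graphs by Feige and Krauthgamer [21].

Our results concern the relaxations and do not produce larger PAs. They do not cover the full Lasserre hierarchy. For fixed even $d$ they leave a gap of order $\sqrt n$, and for $d$ of order $\sqrt n$ they do not determine the constant in the exponent.

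## II. The New Lower Bounds

For real functions $f,f'$ on $S_n$, put $(f*f')(x)=\sum_yf(y)f'(y^{-1}x)$. Let $[f]$ be the matrix with entries $f(u^{-1}v)$, so that $[f*f']=[f][f']$. We call $f$ symmetric if $f(x^{-1})=f(x)$ for all $x$. The identity and all-one matrices are $I$ and $J$, and $\|\cdot\|$ is the Euclidean norm.

Let $w\ge0$ be a symmetric function on $S_n$. Put $F=\{x:w(x)\ge1\}$, and let $\bar w$ equal $w$ on $F$ and $0$ elsewhere. For $K\ge1$, we call $w$ *$K$-admissible* if

- **(W1)** $F$ contains every $x$ with $wt(x)\le t$;
- **(W2)** $(\bar w*\bar w)(x)\le Kw(x)$ for every $x$;
- **(W3)** $\|w\|\le K$.

**Lemma 1.** *Let $w$ be $K$-admissible and let $0<\eta\le1$. There is a symmetric matrix $g$ indexed by $S_n$ such that, with $h=g-J$,*

*(I) $0\le g(u,v)\le1+\eta$, and $g(u,v)=0$ whenever $d(u,v)<d$, including $u=v$;*

*(II) every row of $h$ has norm at most $K$;*

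*(III) $h+(3K/\eta)I$ is positive semidefinite.*

*Proof:* Put $\sigma=\eta/K$ and $F'=F\setminus\{\mathbf 1\}$. Define functions $\omega_i$, all vanishing outside $F'$, by
$$\omega_0=0,\qquad \omega_{i+1}=\tfrac12(\sigma+\omega_i*\omega_i)\quad\text{on }F'.$$
By induction they are symmetric, nonnegative and nondecreasing in $i$. If $\omega_i\le\sigma\bar w$, then (W2) gives, on $F'$,
$$\omega_{i+1}\le\tfrac12(\sigma+\sigma^2Kw)\le\sigma w,$$
because $w\ge1$ there and $\sigma K\le1$. So the sequence converges to a symmetric function $\omega$, supported on $F'$, with
$$0\le\omega\le\sigma\bar w,\qquad 2\omega=\sigma+\omega*\omega\quad\text{on }F'.\tag{2}$$

Let $g_0=0$ on $F$ and $g_0=1+\sigma^{-1}\,\omega*\omega$ outside $F$, and put $g=[g_0]$. Outside $F$ we have $0\le g_0-1\le\eta w<\eta$ by (W2). Together with (W1), this proves (I). It also shows that $|g_0-1|\le w$ on all of $S_n$, so (II) follows from (W3).

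By (2) and the definition of $g_0$, the identity $\sigma(g_0-1)=\omega*\omega-2\omega$ holds at every $x\ne\mathbf 1$. At $\mathbf 1$ its left side is $-\sigma$ and its right side is $\|\omega\|^2$. Therefore
$$\sigma h+(1+\sigma+\|\omega\|^2)I=(I-[\omega])^2.$$
The right side is the square of a symmetric matrix. Since $\sigma\le1$ and $\|\omega\|\le\sigma K\le1$, we obtain (III). QED.

**Theorem 3.** *If a $K$-admissible function exists, then for every $r\ge0$,*
$$L_r(n,d)\ge\frac{n!}{24(r+1)K}.$$

*Proof:* Take $g$ and $h$ from Lemma 1 with $\eta=1/(r+1)$. Put
$$\kappa=3(r+1)K,\qquad H=h+\kappa I,\qquad\rho=\frac1{24(r+1)K}.$$
Then $H$ is positive semidefinite and $\rho\kappa=1/8$. Define
$$Y(S)=\rho^{|S|}\prod_{\{u,v\}\subseteq S}g(u,v),$$
where the product is over the two-element subsets of $S$. Condition (F1) holds and $\sum_xY(\{x\})=\rho\,n!$. It remains to verify (F2) and (F3).

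Write $g_S(v)=\prod_{u\in S}g(u,v)$. For $|S|\le r+1$ we have $0\le g_S\le(1+\eta)^{r+1}\le3$. So for $z\notin S$,
$$Y(S\cup\{z\})=\rho\,g_S(z)Y(S)\le3\rho\,Y(S).\tag{3}$$

Suppose that $\Phi\ge0$ is a function on the subsets of $W$, and that $\Phi(T\cup\{z\})\le\Phi(T)/|W|$ whenever $z\in W\setminus T$. Then the sums $\sum_{|T|=j}\Phi(T)$ are nonincreasing in $j$, and so
$$\sum_{T\subseteq W}(-1)^{|T|}\Phi(T)\ge0.\tag{4}$$
Since $3\rho\le1/(r+2)$, (3) and (4) give (F2).

We turn to (F3). In the matrix to be tested, a row indexed by an element of $U$ equals the row indexed by $\emptyset$, and a row indexed by an element of $W$ is zero. It is therefore enough to test vectors $p=(p_\emptyset,(p_v)_{v\in S_n})$ with $p_v=0$ for $v\in U\cup W$. Fix such a vector. For $U\subseteq S\subseteq U\cup W$, put
$$f_S(v)=p_v\,g_S(v),\qquad m_S=p_\emptyset+\rho\sum_vf_S(v),\qquad E_S=\rho\sum_vp_v^2\,g_S(v).$$
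Expanding the quadratic form and using $g(v,v)=0$, we find
$$p^{\top}M_S\,p=Y(S)Q_S,\qquad Q_S=m_S^2+\rho^2f_S^{\top}hf_S+E_S.$$
Let $N_S=m_S^2+\rho^2f_S^{\top}Hf_S+E_S$, which is a sum of three nonnegative terms. Since $g_S\le3$, we have $\rho\|f_S\|^2\le3E_S$. Hence $N_S-Q_S=\rho^2\kappa\|f_S\|^2\le\frac38E_S$, and
$$0\le\tfrac12N_S\le Q_S\le N_S.\tag{5}$$

Now let $z\in W\setminus S$ and $S'=S\cup\{z\}$. Then $f_{S'}=f_S+\Delta$, where $\Delta(v)=f_S(v)h(z,v)$. By the Cauchy–Schwarz inequality and part (II) of Lemma 1, $\sum_v|\Delta(v)|\le K\|f_S\|$. All entries of $h$ have absolute value at most $1$, so
$$\Delta^{\top}H\Delta\le\Big(\sum_v|\Delta(v)|\Big)^2+\kappa\|\Delta\|^2\le(K^2+\kappa)\|f_S\|^2.$$
The three terms of $N_{S'}$ are controlled by
$$m_{S'}^2\le2m_S^2+2\rho^2K^2\|f_S\|^2,\qquad f_{S'}^{\top}Hf_{S'}\le2f_S^{\top}Hf_S+2\Delta^{\top}H\Delta,\qquad E_{S'}\le2E_S.$$
It follows that
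$$N_{S'}\le2N_S+2\rho^2(2K^2+\kappa)\|f_S\|^2\le(2+12\rho K^2+6\rho\kappa)N_S\le4KN_S.$$
Combining this with (3) and (5) gives
$$Y(S')Q_{S'}\le24\rho K\,Y(S)Q_S=\frac{Y(S)Q_S}{r+1}.$$
Thus (4) applies to $\Phi(T)=Y(U\cup T)Q_{U\cup T}$, and (F3) follows. QED.

To check (W2) we must count factorizations $x=yz$. Given $x$ and $y$, put $z=y^{-1}x$. A point $i$ moved by $x$ or by $y$ has exactly one of four types.

| Type | Condition | Number of points |
|---|---|---|
| A | $i$, $x(i)$, $y(i)$ are distinct | $a$ |
| B | $x(i)=i\ne y(i)$ | $b$ |
| I | $y(i)=i\ne x(i)$ | $s_1$ |
| X | $y(i)=x(i)\ne i$ | $s_2$ |

The support of $x$ consists of the types A, I, X. That of $y$ consists of A, B, X, and that of $z$ consists of A, B, I. In particular,
$$wt(y)+wt(z)-wt(x)=a+2b.\tag{6}$$
We shall also use the inequality $\sum_{j\ge0}\xi^j/j!^2\le e^{2\sqrt\xi}$, valid for $\xi\ge0$.

**Theorem 4.** *For $t\ge\sqrt n$ and every $r\ge0$,*
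$$L_r(n,d)\ge\frac{DV(n,d)}{24(r+1)d^3}\,e^{-8(nt)^{1/3}}.$$

*Proof:* Put $\mu=(nt)^{1/3}$ and $\lambda=n/\mu$. Then $1<\lambda\le\sqrt n$ and $\lambda t=\mu^2$. Define
$$w(x)=\lambda^{t-wt(x)}\quad\text{for }wt(x)\le2t,$$
and $w(x)=0$ otherwise. By Theorem 3 it suffices to show that $w$ is $K$-admissible with $K=d^3\,t!\,e^{8\mu}$.

The set $F$ is the ball of radius $t$, so (W1) holds. At most $n^j$ permutations have weight $j$, and $n/\lambda^2\ge1$. Hence
$$\|w\|^2\le\lambda^{2t}\sum_{j=0}^{2t}(n/\lambda^2)^j\le(2t+1)\mu^{2t}\le(2t+1)(t!\,e^\mu)^2\le K^2,$$
which is (W3).

Both sides of (W2) vanish if $wt(x)>2t$. Otherwise, by (6),
$$\frac{(\bar w*\bar w)(x)}{w(x)}=\sum_y\lambda^{t-a-2b},$$
where the sum is over those $y$ with $wt(y)\le t$ and $wt(z)\le t$. Fix $(b,s_1,s_2)$, which determines $a$, and put $j=t-a-b$. The conditions on the weights say that $s_1,s_2\le j$.

Once the points of types I, X and B are chosen, $y$ is known except at $a+b=t-j$ points. So the contribution of this triple is at most
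$$\frac{(2t)^{s_1}}{s_1!}\cdot\frac{(2t)^{s_2}}{s_2!}\cdot\frac{n^b}{b!}\,(t-j)!\,\lambda^{j-b}.$$
The quantity $(2t)^s/s!$ increases for $0\le s\le t$. Also $t!/(t-j)!\ge(t!)^{j/t}\ge(t/e)^j$. The contribution is therefore at most
$$t!\cdot\frac{\mu^b}{b!}\cdot\frac{(4e\mu^2)^j}{j!^2}\le t!\,e^{(1+4\sqrt e)\mu}\le t!\,e^{8\mu}.$$
There are at most $d^3$ triples, and (W2) follows. QED.

For $t\le\sqrt n$ the natural choice would be $w(x)=n^{(t-wt(x))/2}$. This loses a factor exponential in $d$, because the cycles of $x$ can be divided between $y$ and $z$ in up to $2^{c(x)}$ ways. We avoid the loss by giving extra weight to permutations with many cycles. Such permutations are rare, so the extra weight costs little.

**Theorem 5.** *For $t\le\sqrt n$ and every $r\ge0$,*
$$L_r(n,d)\ge\frac{n!}{24(r+1)d^2\,n^{t/2}}\,e^{-17t/\gamma},\qquad\text{where }\gamma=\min\{t,\sqrt n/t\}^{1/4}.$$

*Proof:* Note that $t\ge2$, $n\ge4$ and $\gamma\ge1$. Put $\tau=t/\gamma$. The bound $\gamma^4\le\sqrt n/t$ gives the first two of the inequalities
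$$4\gamma^2\le n,\qquad \frac{t^3\gamma^2}{\sqrt n}\le\tau^2,\qquad\gamma^2\ln(4t)\le3\tau.\tag{7}$$
The third follows from $\gamma^4\le t$ and $\ln(4t)\le3t^{1/4}$.

Define the nondecreasing function $\phi(c)=\prod_{i=1}^c\max\{1,i/\tau\}$. It satisfies
$$\phi(c)\le\gamma\,\phi(c-1)\quad(1\le c\le t),\qquad\phi(c)\le(2\gamma)^c\quad(c\le2t).\tag{8}$$
With $m=\min\{c,\lfloor\tau\rfloor\}$ we have $\phi(c)=(c!/\tau^c)(\tau^m/m!)$ and $1\le\tau^m/m!\le e^\tau$. Consequently
$$\binom{c_1+c_2}{c_1}\phi(c_1)\phi(c_2)\le e^{2\tau}\phi(c_1+c_2).\tag{9}$$

Now define
$$w(x)=n^{(t-wt(x))/2}\,\phi(c(x))\quad\text{for }wt(x)\le4t,$$
and $w(x)=0$ otherwise. We show that $w$ is $K$-admissible with $K=d^2n^{t/2}e^{17\tau}$.

Condition (W1) holds because $\phi\ge1$. If $2t<j=wt(x)\le4t$, then $c(x)\le j/2$, so (7) and (8) give $w(x)<n^{-j/4}(2\gamma)^{j/2}\le1$. Thus every member of $F$ has weight at most $2t$ and at most $t$ cycles.

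There are at most $n^l/l$ cycles of length $l$, and $\sum_{l=2}^{4t}1/l\le\ln(4t)$. Hence, for every $c$,
$$\sum_{wt(x)\le4t,\ c(x)=c}n^{-wt(x)}\le\frac{(\ln4t)^c}{c!}.\tag{10}$$
By (7), (8) and (10), $\|w\|^2\le n^te^{4\gamma^2\ln4t}\le n^te^{12\tau}$. This proves (W3).

For (W2) we may assume $wt(x)\le4t$, since otherwise both sides vanish. By (6),
$$\frac{(\bar w*\bar w)(x)}{w(x)}=n^{t/2}\sum_{y:\ y,z\in F}n^{-a/2-b}\,\frac{\phi(c(y))\,\phi(c(z))}{\phi(c(x))}.\tag{11}$$
Let $c_1$ and $c_2$ be the numbers of cycles of $x$ made up wholly of I-points and wholly of X-points, respectively. Let $c_0$ be the number of cycles of $y$ made up wholly of B-points. We claim that
$$c_2\le c(y)\le c_2+a+c_0,\qquad c_1\le c(z)\le c_1+a+c_0.\tag{12}$$

The permutation $y$ sends an X-point $i$ to $x(i)$. This point is moved by both $x$ and $y$, so it has type A or X. Hence the cycles of $y$ without an A-point are exactly the $c_2$ cycles of X-points and the $c_0$ cycles of B-points. At most $a$ other cycles remain.

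Similarly, $z^{-1}=x^{-1}y$ sends an I-point $i$ to $x^{-1}(i)$, which has type A or I. So a cycle of $z^{-1}$ without an A-point consists wholly of I-points or wholly of B-points. The cycles of the first kind are the inverses of the $c_1$ cycles of $x$ counted above. On a cycle of the second kind, $y=xz^{-1}$ agrees with $z^{-1}$, so it is one of the $c_0$ cycles of $y$. This proves (12).

From (8), (12) and $c(x)\ge c_1+c_2$ we obtain
$$\frac{\phi(c(y))\,\phi(c(z))}{\phi(c(x))}\le\gamma^{2a+2c_0}\,\frac{\phi(c_1)\phi(c_2)}{\phi(c_1+c_2)}.\tag{13}$$

Next fix $(a,c_0,c_1,c_2)$. We bound the sum of $n^{-b}$ over the corresponding $y$ by choosing $y$ in four steps.

1. Choose the A-points, in at most $\binom{4t}a$ ways.

2. Choose the types of the other points in the support of $x$. If $i$ is an X-point, then $x(i)$ is not an I-point, since otherwise $y(i)=y(x(i))$. So each cycle of $x$ without an A-point has a single type, and these cycles are given their types in at most $\binom{c_1+c_2}{c_1}$ ways. On the other cycles, each A-point is followed by a run of I-points, then a run of X-points, then the next A-point. Either run may be empty. The $a$ lengths of the I-runs have sum at most $4t-a$, which leaves at most $\binom{4t}a$ choices.

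3. Now $y$ is known on the I-points and X-points. It maps them into the support of $x$ and leaves exactly $a$ points of that support unused as values. From each A-point, iterate $y$ until it first returns to the support of $x$. These $a$ paths end at the $a$ unused points, in one of $a!$ orders. Their interior points are B-points, and the numbers of interior points have sum at most $2t-a$. This gives at most $\binom{2t}a$ choices of lengths. Each interior point has at most $n$ choices, which is cancelled by its factor $n^{-1}$ in $n^{-b}$.

4. The remaining B-points form $c_0$ cycles of $y$. By (10), their choices and their factors $n^{-1}$ together contribute at most $(\ln4t)^{c_0}/c_0!$.

We have $\binom{4t}a^2\binom{2t}a\,a!\le(32t^3)^a/a!^2$. By (12) there are at most $d^2$ pairs $(c_1,c_2)$. Using (9), (13) and then (7), we see that the right side of (11) is at most
$$n^{t/2}d^2e^{2\tau}\sum_{a\ge0}\frac{(32t^3\gamma^2/\sqrt n)^a}{a!^2}\sum_{c_0\ge0}\frac{(\gamma^2\ln4t)^{c_0}}{c_0!}\le n^{t/2}d^2e^{2\tau+12\tau+3\tau}=K.$$
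This proves (W2), and Theorem 3 completes the proof. QED.

## III. Comparison with the Upper Bounds

Theorem 4 is already stated in terms of the Deza–Vanstone bound. We first restate Theorem 5 in terms of the sphere packing bound.

**Lemma 2.** *Let $d\ge5$ and $t\le\sqrt n$. If $d$ is odd, then*
$$L_r(n,d)\ge\frac{SP(n,d)}{144(r+1)d^2}\,e^{-17t/\gamma}.$$
*If $d$ is even, the same holds with the right side divided by $\sqrt n$.*

*Proof:* Let $k=\lfloor t/2\rfloor$, so that $2\le k\le\sqrt n$. Then $D_k\ge k!/3$ and $n!/(n-k)!\ge n^k\big(1-\frac{k^2}{2n}\big)\ge n^k/2$. Hence
$$SP(n,d)\le6\,n!/n^k.\tag{14}$$
Now apply Theorem 5, noting that $t/2=k$ for odd $d$ and $t/2=k+\frac12$ for even $d$. QED.

**Theorem 6.** *Let $n\to\infty$. In (I) and (II), assume that $d\to\infty$ and $\ln(r+1)=o(d)$.*

*(I) If $d/\sqrt n\to\infty$, then $L_r(n,d)=e^{-o(d)}DV(n,d)$.*

*(II) If $d/\sqrt n\to0$, and either $d$ is odd or $d/\ln n\to\infty$, then $L_r(n,d)=e^{-o(d)}SP(n,d)$.*

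*(III) For fixed $r$ and fixed odd $d\ge5$, both $L_r(n,d)$ and $SP(n,d)$ have order $n!/n^{(d-1)/2}$.*

*Proof:* The upper bounds are (1) and (14). Part (I) follows from Theorem 4, since $(nt)^{1/3}/t=(n/t^2)^{1/3}\to0$. Part (II) follows from Lemma 2, since $\gamma\to\infty$, and $\sqrt n=e^{o(d)}$ when $d/\ln n\to\infty$. Part (III) follows from Theorem 5, since $\gamma\ge1$. QED.

By Proposition 1, Theorem 6 also limits the averaging method itself.

**Corollary 1.** *Let $n$ and $d$ be as in part (I) or (II) of Theorem 6, and let $\Omega\subseteq S_n$ be any set with $P_\Omega(n,d)=e^{o(d)}$. Then the bound of Theorem 2, and each weighted bound of Proposition 1, is at least $e^{-o(d)}\min\{DV(n,d),SP(n,d)\}$.*

*Proof:* Each of these bounds is at least $L_r(n,d)$ with $r=P_\Omega(n,d)-1$. QED.

The range where $d$ has order $\sqrt n$ is excluded from Theorem 6. Here the gain is at most exponential. The anticodes of Frankl and Deza [3] show that an exponential gain does occur, so the exclusion is needed.

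**Theorem 7.** *Let $d/\sqrt n\to\beta$ with $0<\beta<\infty$, and let $\ln(r+1)=o(d)$. Then*
$$L_r(n,d)\ge e^{-(17+o(1))d}\min\{DV(n,d),SP(n,d)\}.$$
*If $\beta>2$, there is $\varepsilon>0$ such that $L_r(n,d)\le e^{-\varepsilon d}\min\{DV(n,d),SP(n,d)\}$ for all large $n$.*

*Proof:* If $t\ge\sqrt n$, the first statement follows from Theorem 4, because $(nt)^{1/3}\le t$. If $t\le\sqrt n$, it follows from Lemma 2.

For the second statement, fix $0<\theta<1/2$ and put $k=\lfloor\theta t\rfloor$. Let $\Omega$ consist of the permutations that move at most $k$ points outside a fixed set of $t-2k$ points. Any two of them have distance at most $t$, so Proposition 1 gives $L_r(n,d)\le n!/|\Omega|$. By Stirling's formula,
$$|\Omega|\ge\binom{n-t+2k}kD_{t-k}=n^{t/2}e^{(\psi(\theta)+o(1))t},$$
where
$$\psi(\theta)=\theta\ln\frac e{\theta\beta}+(1-\theta)\ln\frac{(1-\theta)\beta}e.$$
At the endpoints, $\psi(0)=\ln(\beta/e)$ and $\psi(1/2)=0$. These values correspond to the two classical bounds:
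$$t!=n^{t/2}e^{(\psi(0)+o(1))t},\qquad V(n,\lfloor t/2\rfloor)\le n^{t/2}e^{o(t)}.$$
The derivative $\psi'(\theta)=-\ln(\theta(1-\theta)\beta^2)$ is positive near $0$. When $\beta>2$ it is negative near $1/2$. So some $\theta$ satisfies $\psi(\theta)>\max\{\psi(0),\psi(1/2)\}$. QED.

Finally we return to the distances $d=\beta n^\alpha$ considered in [1]. For them the leading term of the logarithm is determined over a longer range of levels.

**Corollary 2.** *Let $0<\alpha<1$ and $\beta>0$ be constants. If $d\sim\beta n^\alpha$ and $\ln(r+1)=o(d\ln n)$, then*
$$\ln\frac{n!}{L_r(n,d)}=\big(\max\{\alpha,\tfrac12\}+o(1)\big)\,d\ln n.$$

*Proof:* If $t\ge\sqrt n$, then (1) and Theorem 4 show that the left side is $\ln t!+o(d\ln n)$. If $t\le\sqrt n$, then (1), (14) and Theorem 5 show that it is $\frac t2\ln n+o(d\ln n)$. QED.

For the constructions quoted in Section I-B, the corresponding coefficient of $d\ln n$ is $1$. So these levels of the hierarchy close no part of the gap between $\max\{\alpha,1/2\}$ and $1$.

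**Example 1.** Let $n=10^6$ and $d=500001$. The Gilbert–Varshamov bound and the bound $n!/q^{d-2}$ are both below $e^{-693000}DV(n,d)$. By Theorem 4, $L_r(n,d)>e^{-63800}DV(n,d)$ for every $r<10^{100}$.
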